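# Exact Leave-One-Out for Multiclass Universum SVM at the Cost of the Span Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The span identity of Dhar, Ramakrishnan, Cherkassky and Shah describes the leave-one-out scores of the multiclass Universum SVM (MU-SVM) under two assumptions on its support vectors. We remove both, for arbitrary data and kernels, when the margins carry a small random perturbation. Fix the costs, the data radius and the size of the perturbation. Then deleting a sample changes the status of $O(M^{2/3})$ of the $M$ constraints in expectation, and this order is sharp. As a consequence, all the *exact* leave-one-out solutions can be computed in $\tilde O(M^3)$ operations, the cost of the span bound up to logarithms. With fast matrix multiplication the cost is $O(M^{2.979})$.

## 1 Introduction

Universum learning supplements a training set with samples known to belong to none of the classes. Dhar et al. [1] combined it with the Crammer–Singer SVM [2] and obtained MU-SVM. This machine has four tunable parameters and is intended for small training sets. The leave-one-out (l.o.o.) error is therefore a natural selection criterion, but its direct evaluation takes one training run per sample.

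Earlier work reduces this cost in two ways. The first is to *bound* the error. Following Vapnik and Chapelle [3], Theorem 1 of [1] expresses the effect of deleting a margin support vector through its span. This gives an l.o.o. bound in cubic time, against quartic time for retraining. The theorem assumes that

- (A1) the support vector categories do not change under deletion, and
- (A2) each margin support vector has only two nonzero dual variables.

The sequel [4] extends the identity to bounded support vectors under the same assumptions, and acknowledges that they usually fail. It also gives a bound without the assumptions, which takes quartic time and counts every bounded support vector as an error. For binary SVM with sample weights, see [5].

The second way is to *compute* the error. Cauwenberghs and Poggio [6] follow the solution while a sample is gradually removed, at quadratic cost per change of the support set. Solution paths of SVMs can have exponentially many such changes [7]. Franc et al. [8] stop each retraining early, and Wang and Zou [9] share matrix computations between iterative solves. These methods are fast in practice, but we know of no proof that they reach the exact solutions in cubic total time.

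We use smoothed analysis [10]: the data are arbitrary, and the margins are perturbed once, before training. Our contributions are as follows.

1. We replace (A1) and (A2) by a theorem. The span identity holds exactly, for every training sample and class, as a sum over active sets. These sets differ from the trained one in $O(M^{2/3})$ constraints in expectation.
2. We show that this order cannot be improved.
3. We compute all exact l.o.o. solutions in nearly cubic time with ordinary matrix arithmetic, and in subcubic time with fast matrix multiplication.

Section 2 fixes the formulation. Section 3 states the identity, the algorithm and the consequence for model selection. Section 4 gives the extremal example, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Multiclass Universum SVM

There are $n$ training samples, $m$ universum samples and $L$ classes, with $n\ge L\ge2$. As in [1, eqs. (3)–(4)], each universum sample is copied once for each label. This gives $n+mL$ pairs $(x_i,y_i)$ and

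$$M=(n+mL)L$$

constraints $j=(i,l)$. The constraints of sample $i$ form *block* $i$.

Training samples have cost $C_i=C>0$ and nominal margins $\bar e_{il}=\mathbb 1[l\ne y_i]$. Universum copies have cost $C_i=C^*>0$ and $\bar e_{il}=-\Delta\,\mathbb 1[l\ne y_i]$. The case $m=0$ is the Crammer–Singer SVM.

Let $\varphi$ be the feature map of the kernel $K$, with $\|\varphi(x_i)\|\le R$ for all $i$. For $W=(w_1,\dots,w_L)$ the scores are $f_l(x)=\langle w_l,\varphi(x)\rangle$. Let $\iota_1,\dots,\iota_L$ be the unit vectors of $\mathbb R^L$, and put $a_{il}=(\iota_{y_i}-\iota_l)\otimes\varphi(x_i)$. For margins $e$ and costs $c_i=C_i$, MU-SVM solves

$$\min_W\ \tfrac12\|W\|^2+\sum_i c_i\,\xi_i(W),\qquad \xi_i(W)=\max_l\big(e_{il}-\langle a_{il},W\rangle\big).\tag{1}$$

With $j=(i,l)$, the optimality conditions are

$$W=\sum_j\lambda_ja_j,\qquad \sum_l\lambda_{il}=c_i,\qquad s_j=\xi_i+\langle a_j,W\rangle-e_j,\tag{2}$$

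$$\lambda_j\ge0,\qquad s_j\ge0,\qquad \lambda_js_j=0.\tag{3}$$

The dual variables of [1] are $\alpha_i=c_i\iota_{y_i}-\lambda_i$, so that $W=\sum_i\alpha_i\otimes\varphi(x_i)$. We write $f^t$ for the scores learned without training sample $t$. With a fixed rule for ties,

$$R_{l.o.o}=\frac1n\sum_{t=1}^n\mathbb 1\big[\arg\max_l f^t_l(x_t)\ne y_t\big].$$

## 3 Exact Leave-One-Out Analysis

### 3.1 The span identity

**Definition 1 (Smooth margins).** Random margins are *$\sigma$-smooth* if each $e_j$, conditionally on all the others, has a density bounded by $1/\sigma$.

The basic example is $e_j=\bar e_j+\eta_j$, with independent $\eta_j$ uniform on $[0,\sigma]$. It changes each loss $\xi_i(W)$ by at most $\sigma$, uniformly in $W$. The same margins are used in the full problem and in all l.o.o. problems. Put

$$\rho=\max\Big\{2R^2,\frac{\sigma}{\min_iC_i}\Big\},\qquad \kappa=\frac{\rho\max_iC_i}{\sigma}\ge1,\qquad X=\kappa M.$$

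Our bounds depend on the data only through $X$. In particular, they do not involve the dimension or the conditioning of the kernel matrix.

**Definition 2 (Deletion path).** Fix a training sample $t$. For $\tau\in[0,1]$, solve (1) with $c_t(\tau)=(1-\tau)C$ and $c_i(\tau)=C_i$ for $i\ne t$. The *active set* is $F(\tau)=\{j:\lambda_j(\tau)>0\}$. Constraint $j$ *pivots* at $\tau<1$ if $\lambda_j(\tau)=s_j(\tau)=0$. For an interval $I$, let $k_t(I)$ be the number of distinct constraints that pivot in $I$.

This is a multiclass form of the decremental path of [6].

**Definition 3 (Span matrix).** For a set $F$ of constraints, let

$$V_F=\operatorname{span}\{a_{il}-a_{ik}:\ i\ne t,\ (i,l),(i,k)\in F\}.$$

The *span matrix* $\mathbf S_t(F)$ is the symmetric $L\times L$ matrix with

$$\beta^\top\mathbf S_t(F)\beta=\operatorname{dist}^2\big(\beta\otimes\varphi(x_t),V_F\big)\qquad(\beta\in\mathbb R^L).$$

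**Proposition 1.** *Take any margins, and two solutions on the deletion path, the second marked by primes. Suppose that, outside block $t$, both $\lambda,\lambda'$ vanish off $F$ and both $s,s'$ vanish on $F$. Then*

$$f(x_t)-f'(x_t)=\mathbf S_t(F)(\alpha_t-\alpha_t').$$

If deletion leaves the active set $F$ unchanged outside block $t$, this gives

$$\alpha_t^\top\big(f(x_t)-f^t(x_t)\big)=\alpha_t^\top\mathbf S_t(F)\alpha_t .$$

This is the identity of [1, Theorem 1], with the span taken over active coordinates as in the proof given there. It does not need (A2). The next theorem removes (A1).

**Theorem 1.** *Let the data be arbitrary, let the margins be $\sigma$-smooth, and let $t$ be any training sample.*

**(a)** *Almost surely the path is unique and has finitely many pivots $0<\tau_1<\dots<\tau_p<1$, each changing the status of one constraint. Put $\tau_0=0$ and $\tau_{p+1}=1$, and let $F_r$ be the active set on $(\tau_r,\tau_{r+1})$. Then*

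$$f(x_t)-f^t(x_t)=\sum_{r=0}^p\mathbf S_t(F_r)\big(\alpha_t(\tau_r)-\alpha_t(\tau_{r+1})\big).\tag{4}$$

**(b)** *For every interval $I\subseteq[0,1]$ of length $h$,*

$$\mathbb E\,k_t(I)\le13\,(Xh)^{2/3}.\tag{5}$$

*In particular, all the sets $F_r$ agree with $F_0$ outside a single set of expected size at most $13X^{2/3}$.*

**(c)** *For every rational $\sigma\in(0,1]$ there are arbitrarily large instances with $\kappa=1/\sigma$ in which $\mathbb E\,k_t([0,1])\ge X^{2/3}/20$ for every training sample $t$.*

**Proof.** See Appendix A.3 for (a) and (b), and Section 4 for (c).

### 3.2 Computational implementation

Following the path in the usual way costs order $M^2$ per pivot. Even with only $O(M)$ pivots per deletion, that is no better than retraining. Part (b) allows a large saving, because at every time scale the pivots involve few distinct constraints.

We count operations on real numbers, including comparisons, square roots and Gaussian draws. The notation $\tilde O$ hides powers of $\log(X/\delta)$. Let $\omega\in(2,5/2)$ be any exponent such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations.

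**Theorem 2.** *Let the data be arbitrary, let the margins be $\sigma$-smooth, and let $0<\delta<1$. Given the kernel matrix and the trained MU-SVM, Algorithm 1 never returns an incorrect solution. With probability at least $1-\delta$ over the margins and its own random choices, it returns the exact solutions of all $n$ l.o.o. problems within*

$$O(M^3)+\tilde O(nX^2/\delta)$$

*operations, using ordinary matrix arithmetic. With fast matrix multiplication the bound is*

$$O(M^\omega)+\tilde O\big(nX^{(19+2\omega)/12}/\delta\big).$$

**Proof.** See Appendix A.4.

> **Algorithm 1: exact l.o.o. for MU-SVM**
>
> 1. Invert the linear system (2) on the trained active set, once for all $t$.
> 2. For each $t$, follow the deletion path, storing the solution as a sparse correction to the trained one.
>    - Obtain each new direction from directions cached at dyadic values of $\tau$.
>    - Find the next pivot by watching only the constraints that are close to pivoting. Use random sketches to detect when others come close.
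> 3. At $\tau=1$, check (3) and return the solution if the check succeeds.

### 3.3 Model selection

One may take $\omega=2.372$ [11], for which $(19+2\omega)/12<1.979$. Substituting into Theorem 2 and using $n\le M$ gives the following.

**Corollary 1.** *Fix $C$, $C^*$ and $R$, and perturb the nominal margins independently and uniformly in $[0,\sigma]$. With probability at least $0.99$, $R_{l.o.o}$ is computed exactly in*

- *$\tilde O(M^3)$ operations with ordinary arithmetic, for fixed $\sigma$;*
- *$O(M^{2.979})$ operations with fast multiplication, for fixed $\sigma$;*
- *$O(M^{2.999})$ operations with fast multiplication, for the vanishing perturbation $\sigma=M^{-1/100}$.*

For fixed $L$, the first cost matches the $O((n+mL)^3)$ of the conditional bounds in [1, 4], up to logarithms. The two-step tuning strategy of [1] can therefore use the l.o.o. error itself in place of a bound on it.

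## 4 An Extremal Example

We prove Theorem 1(c). Choose positive integers $b,d$ with $b=\sigma\sqrt d$. For rational $\sigma$ they can be arbitrarily large. Let $g_1,\dots,g_d$ be orthonormal, and put $\bar g=d^{-1/2}\sum_cg_c$.

Take $L=2$, $C=C^*=1$ and $\Delta=2\sigma$. The universum has $b$ samples with feature vector $g_c/\sqrt2$ for each $c$, so $m=bd$. There are $n=2m$ training samples, half of each class, all with feature vector $\bar g/(2\sqrt2)$. Then $M=8bd$, $\rho=1$, $\kappa=1/\sigma$ and $X^{2/3}=4d$.

For $l\ne y_i$, set $e_{iy_i}=Z_i$ and $e_{il}=Z_i+\bar e_{il}+\eta_i$. Here all variables are independent, $\eta_i$ is uniform on $[0,2\sigma]$, and $Z_i$ has density proportional to $\exp(-|z|/4\sigma)$. Given $e_{il}$, the variable $Z_i$ ranges over an interval of length $2\sigma$, on which its density varies by a factor less than 2. Hence the margins are $\sigma$-smooth.

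The $Z_i$ only add a constant to (1). With $w=(w_1-w_2)/\sqrt2$ and $z_c=\langle g_c,w\rangle$, the problem is to minimize

$$\tfrac12\|w\|^2+\sum_{\text{training}}\big(1+\eta_i\mp\tfrac12\langle\bar g,w\rangle\big)_++\sum_{\text{universum copies}}\big(-\zeta_i\mp z_{c(i)}\big)_+ .$$

The sign depends on the label, and $\zeta_i=2\sigma-\eta_i$ is uniform on $[0,2\sigma]$. The solution is $w=0$, and no universum copy is a support vector.

Delete a training sample with the upper sign; the other case is symmetric. As long as the training losses are positive, they sum to $\frac12\langle\bar g,w\rangle$ plus a constant. The problem then separates over $c$, and its solution is

$$z_c=-\min\Big\{\zeta^{(c)},\frac1{2\sqrt d}\Big\},$$

where $\zeta^{(c)}$ is the smallest $\zeta_i$ among the $b$ copies in direction $c$ with the upper sign. This solution has $|\langle\bar g,w\rangle|\le1/2$. So the training losses are indeed positive, and by convexity it is the l.o.o. solution.

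Direction $c$ acquires a support vector when $\zeta^{(c)}<1/(2\sqrt d)$. This has probability

$$1-\Big(1-\frac1{4b}\Big)^b\ge1-\exp(-1/4)>\frac15 .$$

Thus $\mathbb E\,k_t([0,1])\ge d/5=X^{2/3}/20$. ∎

The additional terms of (4) matter in this example. The one-term formula $\mathbf S_t(F_0)\alpha_t$ predicts an l.o.o. margin of $-1/4$. But $\Pr[\zeta^{(c)}>z]\le\exp(-z\sqrt d/2)$, so the true margin has mean at least $-(1-\exp(-1/4))>-0.222$, however large the instance is.

## 5 Conclusions

For smooth margins, the assumptions behind the span identity of MU-SVM can be replaced by a sharp bound on the number of constraints that change status. That bound makes the exact l.o.o. error as cheap as the span bound, up to logarithms.

The guarantees concern the perturbed machine and grow polynomially with $\kappa$. We claim no such running time for unperturbed worst-case inputs. The results are operation counts in exact arithmetic, and we have not studied numerical stability or practical speed.

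## References

1. S. Dhar, N. Ramakrishnan, V. Cherkassky, M. Shah. Universum learning for multiclass SVM. arXiv:1609.09162, 2016.
2. K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.
3. V. Vapnik, O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.
4. S. Dhar, V. Cherkassky, M. Shah. Multiclass Universum SVM. arXiv:1808.08111, 2018.
5. I. Sarafis, C. Diou, A. Delopoulos. Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124, 2018.
6. G. Cauwenberghs, T. Poggio. Incremental and decremental support vector machine learning. *NIPS*, 2000.
7. B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.
8. V. Franc, P. Laskov, K.-R. Müller. Stopping conditions for exact computation of leave-one-out error in support vector machines. *ICML*, 2008.
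9. B. Wang, H. Zou. Fast and exact leave-one-out analysis of large-margin classifiers. *Technometrics*, 2022.
10. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.
11. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
12. M. Opper, O. Winther. Gaussian processes and SVM: mean field and leave-one-out. In *Advances in Large Margin Classifiers*, 2000.
13. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 2006.
14. Y. Li, Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.
15. P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. *FOCS*, 2004.
16. S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. arXiv:2011.05365, 2020.
17. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

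## A Proofs

Several tools are borrowed. Comparing with a problem in which a constraint is absent is the cavity method, used for SVM in [12]. Conditioning on all but one coefficient of bounded density follows [13]. Removing several nearly degenerate coordinates at once, as in Lemma 4, was used for the Lasso in [14]. Delayed low-rank updates are standard in dynamic matrix inversion [15], and trees of sketches are used in interior point methods [16].

### A.1 Proof of Proposition 1

For $i\ne t$, the vector $\lambda_i-\lambda_i'$ is supported on $F$ and sums to zero. Hence

$$W-W'\in(\alpha_t-\alpha_t')\otimes\varphi(x_t)+V_F.$$

For $(i,l),(i,k)\in F$ with $i\ne t$, both $W$ and $W'$ have inner product $e_{il}-e_{ik}$ with $a_{il}-a_{ik}$. Hence $W-W'\perp V_F$.

So $W-W'$ is the projection of $(\alpha_t-\alpha'_t)\otimes\varphi(x_t)$ onto $V_F^\perp$. Taking inner products with $\iota_l\otimes\varphi(x_t)$ gives the claim. ∎

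### A.2 Properties of the deletion path

Fix $t$ and put

$$v_j=\rho\lambda_j-s_j .$$

Thus $j$ is active when $v_j>0$ and pivots when $v_j=0$. We use $2R^2\le\rho$ and $\sigma\le\rho C_i\le\sigma\kappa$ throughout. By the chain rule, any $q$ margins have a joint density at most $\sigma^{-q}$ given the others.

Let $Q$ be a set of constraints that contains no whole block. Let $\xi_i^Q$ be the maximum in (1) over the constraints outside $Q$. For $j=(i,l)\in Q$, put $g_j^Q(W)=\xi_i^Q(W)+\langle a_j,W\rangle$. For $\mu\in\mathbb R_+^Q$ with sum at most $c_i(\tau)$ in each block $i$, define

$$W^Q(\tau,\mu)=\arg\min_W\ \tfrac12\|W\|^2+\sum_ic_i(\tau)\xi_i^Q(W)-\sum_{j\in Q}\mu_jg_j^Q(W),\tag{6}$$

$$\theta_j^Q(\tau,\mu)=g_j^Q\big(W^Q(\tau,\mu)\big),\qquad\theta_j(\tau)=\theta_j^{\{j\}}(\tau,0).$$

The net coefficient of each $\xi_i^Q$ in (6) is nonnegative, so the objective is 1-strongly convex. The functions $\theta_j^Q$ do not depend on the margins in $Q$.

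**Lemma 1.**

(i) $|\theta_j^Q(\tau,\mu)-\theta_j^Q(\tau',\mu')|\le\sigma\kappa|\tau-\tau'|+\rho\|\mu-\mu'\|_1$. *Also, $s_j(\tau)$ is $\sigma\kappa$-Lipschitz.*

(ii) *If $j\in Q$ and its block has a positive multiplier outside $Q$ at $\tau$, then* $e_j+s_j=\theta_j^Q(\tau,\lambda_Q)$.

(iii) *Let $j$ lie outside block $t$. If $e_j<\theta_j(\tau)$, then $v_j(\tau)=e_j-\theta_j(\tau)$. If $e_j>\theta_j(\tau)$, then $v_j(\tau)\ge\min\{\sigma,e_j-\theta_j(\tau)\}$.*

*Proof.* (i) Suppose two 1-strongly convex functions differ by a $\gamma$-Lipschitz function. Adding their quadratic growth inequalities shows that their minimizers satisfy $\|W-W'\|^2\le\gamma\|W-W'\|$.

The functions $\xi_i^Q$ and $g_j^Q$ are $\sqrt2R$-Lipschitz. So we may take $\gamma=\sqrt2R(C|\tau-\tau'|+\|\mu-\mu'\|_1)$, and applying $g_j^Q$ gives the first claim. For the second, take $Q=\emptyset$ and note that $s_j$ is a $\sqrt2R$-Lipschitz function of $W$.

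(ii) In each block, the multipliers outside $Q$ sum to the net coefficient of $\xi_i^Q$ in (6) with $\mu=\lambda_Q$. They are supported on constraints attaining $\xi_i^Q$. So (2) is the optimality condition of (6), and $W(\tau)=W^Q(\tau,\lambda_Q)$. A positive multiplier outside $Q$ gives $\xi_i=\xi_i^Q$, and the claim follows from the formula for $s_j$.

(iii) If $e_j<\theta_j(\tau)$, the solution without constraint $j$ satisfies that constraint with slack $\theta_j(\tau)-e_j$. It is therefore the solution of (1).

If $e_j>\theta_j(\tau)$, then (ii) excludes $\lambda_j=0$. Either $\lambda_j=C_i$, so that $v_j\ge\sigma$, or (i) and (ii) give $e_j\le\theta_j(\tau)+\rho\lambda_j$. ∎

Call $F$ a *basis* if it meets every block and no nonzero $\mu$ supported on $F$ has zero block sums and $\sum_j\mu_ja_j=0$.

For a basis $F$, the linear system (2) has a unique solution for any prescribed $\tau$, $s_F$ and $\lambda_{F^c}$. Indeed, it is a square system in $(\lambda_F,\xi)$. A homogeneous solution has $0=\sum_j\lambda_js_j=\|\sum_j\lambda_ja_j\|^2$, which forces $\lambda=0$ and then $\xi=0$.

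**Lemma 2.** *Almost surely the path is unique, continuous and piecewise affine. It has finitely many pivots, each changing the status of exactly one constraint, and between pivots the active set is a constant basis. Any fixed $\tau<1$ is almost surely not a pivot. Moreover, for every $j$, every interval $I$ and every $u>0$,*

$$\mathbb E\,\#\{\text{pivots of }j\text{ in }I\}\le\kappa|I|,\tag{7}$$

$$\mathbb E\int_0^1\mathbb 1[|v_j|\le u]\,|dv_j|\le4\kappa u,\qquad\mathbb E\int_0^1|dv_j|\le3\sigma\kappa^2.\tag{8}$$

*Proof.* For each set $F$ that meets all blocks and is not a basis, fix a witness $\mu$. If $s_F=0$ for some $W$, then $\sum_j\mu_je_j=0$, which has probability zero. So almost surely $\{j:s_j=0\}$ is a basis for every $W$, and $\lambda(\tau)$ is unique.

For each basis $F$, the solution of (2) with $s_F=0$ and $\lambda_{F^c}=0$ is affine in $\tau$. It satisfies (3) on a closed interval, possibly empty. These finitely many intervals cover $[0,1]$, so the path is continuous and piecewise affine.

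Fix a level $z$, with positive and negative parts $z^+$ and $z^-$. If $v_j(\tau)=z$ and $z^+<\rho c_i(\tau)$, Lemma 1(ii) gives

$$e_j=\theta_j^{\{j\}}(\tau,z^+/\rho)-z^- .$$

The right side is $\sigma\kappa$-Lipschitz in $\tau$ and does not involve $e_j$. By Banach's indicatrix formula, its number of preimages in $I$, integrated over all values, is its total variation on $I$. This is at most $\sigma\kappa|I|$. So the expected number of such $\tau\in I$ is at most $\kappa|I|$. The case $z=0$ is (7), and it also gives finiteness.

For $z\ne\rho C_i$, at most one further $\tau$ has $z^+=\rho c_i(\tau)$. So the level $z$ is met at most $\kappa+1\le2\kappa$ times in expectation. Integrating over $|z|\le u$ gives the first part of (8). For the second part, integrate over $0\le z\le\sigma\kappa$ and add the variation of $s_j$, which is at most $\sigma\kappa$.

A pivot of $j$ at a fixed $\tau$ requires $e_j=\theta_j(\tau)$, a null event. If $j$ and $j'$ pivot together, Lemma 1 with $Q=\{j,j'\}$ puts $(e_j,e_{j'})$ on a Lipschitz curve determined by the other margins. This is also a null event.

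So at a pivot of $j$ all other signs persist, and the active set passes from $F$ to $F$ or to $F\triangle\{j\}$. In the first case $v_j$ would be affine across the pivot, zero there, and of the same strict sign on both sides. That is impossible. ∎

**Lemma 3.** *If $|\tau-\tau'|\le h$, then*

$$\sum_{j:\ v_j(\tau)v_j(\tau')<0}|v_j(\tau)\,v_j(\tau')|\le\frac{(\sigma\kappa h)^2}4 .$$

*Proof.* By (2) and (3),

$$\sum_j(\lambda_js_j'+\lambda_j's_j)=-\sum_j(\lambda_j-\lambda_j')(s_j-s_j')=-\|W-W'\|^2-(c_t-c_t')(\xi_t-\xi_t').$$

Since $|\xi_t-\xi_t'|\le\sqrt2R\|W-W'\|$, the right side is at most $R^2C^2h^2/2\le\rho C^2h^2/4$. Multiplying by $\rho$ gives the claim. ∎

### A.3 Proof of Theorem 1(a) and (b)

For (a), use Lemma 2, apply Proposition 1 to the endpoints of each $[\tau_r,\tau_{r+1}]$, and sum.

The proof of (b) has three steps. In the first two, $j$ ranges over the constraints outside block $t$.

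*First*, we turn Lemma 3 into a third-moment bound. Let $\Psi_j$ be the distribution function of $e_j$ given the other margins. It is $1/\sigma$-Lipschitz. Put

$$U_j=\Psi_j(e_j),\qquad Y_j(\tau)=\Psi_j(\theta_j(\tau)).$$

Given the other margins, $U_j$ is uniform on $[0,1]$ and $Y_j$ is a fixed continuous function. If $Y_j(\tau)<U_j<Y_j(\tau')$, Lemma 1(iii) gives

$$v_j(\tau)\ge\sigma\big(U_j-Y_j(\tau)\big),\qquad-v_j(\tau')\ge\sigma\big(Y_j(\tau')-U_j\big).$$

The same holds with $\tau$ and $\tau'$ exchanged. Integrating over $U_j$, we find that $j$ contributes at least $\sigma^2\,\mathbb E|Y_j(\tau)-Y_j(\tau')|^3/6$ to the expectation of the sum in Lemma 3. Therefore

$$\sum_j\mathbb E\,|Y_j(\tau)-Y_j(\tau')|^3\le\tfrac32\kappa^2|\tau-\tau'|^2.\tag{9}$$

*Second*, we control the whole interval by Kolmogorov's chaining argument. For a family $Z=(Z_j)$, write $\|Z\|_3=(\sum_j\mathbb E|Z_j|^3)^{1/3}$. Split $I$ into $2^r$ equal parts, and let $Z_j^{(r)}$ be the largest absolute increment of $Y_j$ between the endpoints of a part. Bounding the maximum of the cubes by their sum, (9) gives

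$$\|Z^{(r)}\|_3^3\le\tfrac32(\kappa h)^22^{-r}.$$

By continuity and dyadic expansion, the oscillation $O_j$ of $Y_j$ on $I$ is at most $2\sum_{r\ge0}Z_j^{(r)}$. Hence

$$\|O\|_3\le\frac{2(3/2)^{1/3}}{1-2^{-1/3}}(\kappa h)^{2/3}\le12(\kappa h)^{2/3}.$$

If $j$ pivots in $I$, then $e_j\in\theta_j(I)$, and so $U_j\in Y_j(I)$. This has probability at most $\mathbb E\,O_j$. By Hölder's inequality,

$$\sum_j\mathbb E\,O_j\le M^{2/3}\|O\|_3\le12(Xh)^{2/3}.$$

*Finally*, by (7), block $t$ contributes at most $L\min\{1,\kappa h\}\le L(\kappa h)^{2/3}$. Since $L^2\le M$, this is at most $(Xh)^{2/3}$. ∎

### A.4 Proof of Theorem 2

We first show that few constraints are close to pivoting at any one time.

**Lemma 4.** *Let $u>0$ and let $q\ge1$ be an integer. With probability at least $1-(1+\kappa/u)2^{-q}$,*

$$\#\{j:|v_j(\tau)|\le\sigma u\}\le q(1+12Mu)\qquad\text{for all }\tau<1.$$

*Proof.* We may assume $qu<1$, since otherwise the bound exceeds $M$. For a set $Q$ of size $q$, let $E_Q$ be the event that, at some $\tau<1$, all $j\in Q$ have $|v_j|\le\sigma u$ and every block has a positive multiplier outside $Q$.

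On $E_Q$, Lemma 1 gives $|e_j-\theta_j^Q(\tau,0)|\le(q+1)\sigma u$ for all $j\in Q$. Rounding $\tau$ down to a multiple of $u/\kappa$ adds at most $\sigma u$. Conditioning on the margins outside $Q$ therefore gives

$$\Pr[E_Q]\le(1+\kappa/u)\big(2(q+2)u\big)^q\le(1+\kappa/u)(6qu)^q.$$

Let $z=\lceil q(1+12Mu)\rceil$, and suppose that $z$ constraints have $|v_j|\le\sigma u$ at some $\tau<1$. Choose an active constraint of block $t$, and discard it if it is among them. Every $q$-subset $Q$ of the rest realizes $E_Q$, because its multipliers sum to at most $qu\sigma/\rho<\min_iC_i$.

So at least $\binom{z-1}q\ge(z-q)^q/q!$ of the events $E_Q$ occur. There are at most $M^q/q!$ sets $Q$, and $z-q\ge12qMu$. Markov's inequality completes the proof. ∎

**Step 1: a good event for the margins.** Let $P\in[X,2X)$ be a power of two, and let $h$ range over $1,\frac12,\dots,\frac1P$. Put $u_r=\sigma\kappa X^{-r/6}$ for $r=0,\dots,5$. Let $q=\lceil c\log(X/\delta)\rceil$ for a sufficiently large absolute constant $c$.

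Apply Lemma 4 for every $t$, with each $u=(Xh)^{2/3}/M$ and each $u=3u_r/\sigma$. Consider a constraint whose sign differs at two times at distance at most $h$. Either $|v_j|\le\sigma u$ at one of these times, or by Lemma 3 it is one of at most $(\kappa h)^2/4u^2$ others. So with probability at least $1-\delta/3$, for all $t$, $h$ and $r$,

$$|F(\tau)\triangle F(\tau')|=\tilde O\big((Xh)^{2/3}\big)\quad\text{for non-pivot }\tau,\tau'<1\text{ with }|\tau-\tau'|\le h,\tag{10}$$

$$\#\{j:|v_j(\tau)|\le3u_r\}=\tilde O(X^{1-r/6})\quad\text{for }\tau<1.\tag{11}$$

Write $k=\tilde O(X^{2/3})$ for the bound in (10) at $h=1$.

Let $p_t$ be the number of pivots. Put $T_{t,1}=\sum_j\int|dv_j|$, and for $r=2,\dots,5$ put $T_{t,r}=\sum_j\int\mathbb 1[|v_j|\le3u_{r-1}]\,|dv_j|$. By (5), (7), (8) and Markov's inequality, with probability at least $1-\delta/3$ the following $O(\log X)$ bounds all hold:

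$$\sum_tp_t=\tilde O\Big(\frac{nX}\delta\Big),\qquad\sum_tT_{t,r}=\tilde O\Big(\frac{nXu_{r-1}}\delta\Big),\qquad\sum_t\sum_{\substack{I\text{ dyadic}\\|I|=h}}k_t(I)=\tilde O\Big(\frac{n(Xh)^{2/3}}{h\delta}\Big).\tag{12}$$

Fix margins that satisfy (10)–(12) and the almost sure statements of Lemma 2, with no pivot at a multiple of $1/P$.

**Step 2: sparse representation.** A *direction* is a difference $(\dot\tau,\dot\lambda,\dot s,\dot\xi)$ of two solutions of the linear system (2), with $\tau$ treated as a real variable. For a basis $F$, its *$F$-coordinates* are $\dot\tau$ (given index 0), $\dot s_j$ for $j\in F$, and $\dot\lambda_j$ for $j\notin F$. These coordinates determine the direction and can be prescribed freely.

Let $d_j^F$ be the direction whose $j$th $F$-coordinate is 1 and whose other $F$-coordinates are 0. While $F$ is the active set, the path has velocity $d_0^F$.

We store each direction by its $F_0$-coordinates, which we call its *code*. One inversion of order at most $2M$ and a constant number of matrix products give a table expressing every $\dot\lambda_j$ and $\dot s_j$ in terms of the code. Only column 0 depends on $t$, and the same computation gives it for all $t$. This costs $O(M^3)$, or $O(M^\omega)$ with fast multiplication.

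For an active set $F$ on the path, the code of $d_j^F$ is supported on $\{0,j\}\cup(F\triangle F_0)$. The code $x(\tau)$ of the displacement from the trained solution is supported on $\{0\}\cup(F\triangle F_0)$. So all these codes have $O(k)$ entries. The table gives a matrix $H$ with

$$v(\tau)=v(0)+Hx(\tau).$$

Any single $v_j(\tau)$, $\dot\lambda_j$ or $\dot s_j$ can thus be evaluated in $O(k)$ operations.

**Step 3: computing velocities.** Let $F,F'$ be active sets on the path, and let $D=F\triangle F'$. Their coordinates coincide outside $D$, so

$$d_j^{F'}=\mathbb 1[j\notin D]\,d_j^F+\sum_{j'\in D}\gamma_{j'}d_{j'}^F.\tag{13}$$

The coefficients $\gamma$ are found by matching the $F'$-coordinates on $D$. The matrix of this system does not depend on $j$. It is nonsingular, because a null vector would give a nonzero direction all of whose $F'$-coordinates vanish. Given the codes on the right of (13), forming and inverting this matrix costs $O(k|D|^2)$. Each $j$ then costs $O(k(|D|+1))$.

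When the path passes $a/P$, for $a=0,\dots,P-1$, create a cache for the basis $F(a/P)$. Cache 0 has *window* $[0,1]$, and its codes are unit vectors. For $a\ge1$, let $Ph_a$ be the largest power of two dividing $a$. Cache $a$ has parent $a-Ph_a$ and window $I_a=[a/P,\,a/P+h_a]$. The parent's window contains both $I_a$ and the interval between the two creation times.

Cache $a$ answers a request for $d_j$ by (13), requesting the required codes from its parent, and it stores the answer. After each pivot, we compute the new velocity by (13) from the most recent cache. In this last computation $|D|=\tilde O(1)$ by (10), so it costs $\tilde O(k)$ apart from the requests.

By induction from children to parents, cache $a$ is asked only for index 0 and for constraints that pivot in its window. If $h_a=h$, its total work is therefore

$$\tilde O\Big(k\,(Xh)^{2/3}\big[(Xh)^{2/3}+k_t(I_a)\big]\Big).$$

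The windows with $h_a=h$ are distinct dyadic intervals. By (12), the work of these caches over all $t$ is

$$\tilde O\big(nX^2h^{1/3}/\delta\big).\tag{14}$$

Summing over $h$ gives $\tilde O(nX^2/\delta)$.

With fast multiplication, put $h_*=X^{(2\omega-5)/4}$. At each of the at most $1/h_*$ caches with $h_a\ge h_*$, compute all $M+1$ codes at once, by (13) with $F=F_0$. The matrix and the right-hand sides are read from the table. This is a system of order at most $\min\{k,M\}$ with $M+1$ right-hand sides, and it costs $O(Mk^{\omega-1})$. Use (14) for the other caches. The total is

$$\tilde O\Big(\frac n\delta\big[X^{(2\omega+1)/3}/h_*+X^2h_*^{1/3}\big]\Big)=\tilde O\big(nX^{(19+2\omega)/12}/\delta\big).$$

**Step 4: finding the pivots.** We use five trackers. Tracker $r$ watches a changing set $A_r$, where $A_1$ contains all constraints. For each $j\in A_r$ it keeps a value $\hat v_j$ with

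$$|\hat v_j-v_j(\tau)|\le u_r,\tag{15}$$

and it defines $A_{r+1}=\{j\in A_r:|\hat v_j|\le2u_r\}$. Given (15), induction on $r$ shows that

$$\{j:|v_j|\le u_r\}\subseteq A_{r+1}\subseteq\{j:|v_j|\le3u_r\}.\tag{16}$$

So only members of $A_6$ can pivot. By (11), $|A_6|=\tilde O(X^{1/6})$, and $|A_r|=\tilde O(X^{5/6})$ for $r\ge2$.

*Construction of tracker $r$.* Let $\pi_j(\tau)=\int_0^\tau\mathbb 1[j\in A_r]\,dv_j$. Draw independent vectors $\Gamma_j\sim N(0,I_q/q)$, separately for each tracker. Place the constraints at the leaves of a balanced binary tree with $\ell=O(\log M)$ levels. The *sketch* of a node $\nu$ is $\sum_{j\in\nu}\Gamma_j\pi_j(\tau)$, where the sum is over the leaves below $\nu$.

Put $\varepsilon=u_r/(4\ell)$. Each node remembers its sketch at the last time it *fired*, initially time 0. The rules are:

- The root fires as soon as its sketch is at distance $\varepsilon$ from the remembered value.
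- When a node fires, each child whose sketch is at distance at least $\varepsilon$ from its own remembered value also fires.
- The value $\hat v_j$ is set to $v_j$ at time 0, when $j$ enters $A_r$, and when leaf $j$ fires.

Call the tracker *accurate* if, for all $\nu,\tau,\tau'$, the distance between the sketches of $\nu$ at $\tau$ and $\tau'$ is within a factor 2 of $\|\pi_\nu(\tau)-\pi_\nu(\tau')\|_2$.

*Accuracy implies (15).* Let $\vartheta_1\ge\dots\ge\vartheta_\ell$ be the last firing times on the branch from the root to leaf $j$, and let $\vartheta_0$ be the present time. The sketch of the $a$th node on this branch differs by at most $\varepsilon$ between $\vartheta_a$ and $\vartheta_{a-1}$. Hence $\pi_j$ always lies within $2\ell\varepsilon=u_r/2$ of its value at the last firing of leaf $j$. This holds both now and when $\hat v_j$ was last set, which gives (15).

*Number of firings.* Between two firings of $\nu$, the coordinates of $\pi_\nu$ have total variation at least $\varepsilon/2$. By (16) for the preceding tracker, or trivially if $r=1$, all coordinates of $\pi$ together have total variation at most $T_{t,r}$. So there are at most $2\ell T_{t,r}/\varepsilon$ firings. By (12), the number over all $t$ is $\tilde O(nX^{7/6}/\delta)$. Each firing causes at most five membership changes in the later sets.

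*Probability of accuracy.* Consider the trackers as run along the true path, and condition on trackers $1,\dots,r-1$, assumed accurate. Then $\pi$ is a fixed polygonal path, independent of the vectors $\Gamma_j$ of tracker $r$. Its vertices are pivots and membership changes, so their number is polynomial in $X/\delta$.

Every difference $\pi_\nu(\tau)-\pi_\nu(\tau')$ lies in the span of four vertices restricted to $\nu$. For $q\ge64$, a matrix with $q$ rows and independent $N(0,1/q)$ entries preserves norms within a factor 2 on a fixed subspace of dimension at most 4, except with probability $2\exp(-q/32)$ [17, Theorem II.13]. Take a union bound over the subspaces, nodes, trackers and deletions. All trackers are then accurate with probability at least $1-\delta/3$.

*Cost.* Let $H_j$ be row $j$ of $H$. The sketch of $\nu$ equals

$$o_\nu+B_\nu x(\tau),\qquad B_\nu=\sum_{j\in\nu\cap A_r}\Gamma_jH_j,$$

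where the offset $o_\nu$ is adjusted at membership changes to keep the sketch continuous. A sketch and its velocity can therefore be evaluated in $\tilde O(k)$ operations.

For $r=1$, use the same $\Gamma_j$ for all $t$, and compute all the $B_\nu$ once, in $\tilde O(M^2)$ operations. For $r\ge2$, store only the columns in $\{0\}\cup(F\triangle F_0)$, and only at nodes that meet $A_r$. Initialization costs $\tilde O(M)$, and a membership change costs $\tilde O(k)$. A pivot adds or removes one column, at cost $\tilde O(X^{5/6})$.

Keep in a heap the times at which the members of $A_6$ would reach zero at the current velocity. Rebuilding it after a pivot costs $\tilde O(X^{1/6}k)=\tilde O(X^{5/6})$. Updating it after a membership change costs $\tilde O(k)$.

The algorithm always advances to the earliest of the next heap time, the next multiple of $1/P$, and the five next root firings. Each root firing time is a root of a quadratic equation. By (16) no pivot is missed, so the algorithm follows the true path. The total cost of this step is

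$$\tilde O\Big(M^2+\frac n\delta\big[X\cdot X^{5/6}+X^{7/6}k\big]\Big)=\tilde O\big(M^2+nX^{11/6}/\delta\big).$$

**Step 5: output.** At $\tau=1$, recover $\lambda$ and $s$ from the table in $O(Mk)$ operations. Every code gives a solution of (2), so checking (3) certifies optimality, whether or not the sketches were accurate. The scores $f^t(x_t)=\sum_i\alpha_i(1)K(x_i,x_t)$ take $O(M)$ further operations.

The three failure probabilities sum to at most $\delta$. Since $11/6<(19+2\omega)/12$, adding the costs of Steps 2–5 gives both bounds of the theorem. ∎
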